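# Exact Smoothing of Recursive Probabilistic Programs by Reweighting Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching makes the value of a probabilistic program discontinuous in its parameters and biases the reparameterisation gradient. Replacing conditionals by sigmoids repairs the gradient, but it changes the objective. It also evaluates both branches, which rules out recursion. We show that both drawbacks can be avoided when parameters reach the control flow through random choices. Under moment assumptions, every such higher-order recursive program has a smoothing which is almost surely infinitely differentiable and *exactly unbiased*, together with all its derivatives. It is a convex combination of ordinary runs, and it needs 1 + ε runs on average. For arbitrary guards, where exactness is impossible, we obtain uniform convergence. We also determine how many runs a reweighting needs in the worst case: two for weak differentiability, three for a gradient of finite variance, and m + 1 for smoothness in m parameters.

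## 1 Introduction

Probabilistic programming describes statistical models as programs and leaves inference to the system. Variational inference turns this task into the minimisation of an expectation $F(\theta)$, the mean value returned by a program with parameters $\theta$.

**Reparameterisation Gradient.** Once its random seed is fixed, a program defines a function $X(\theta)$ with $\mathbb E X(\theta)=F(\theta)$. If $X$ is smooth and suitably integrable, then $\nabla X$ is an unbiased gradient estimator. Smoothness also lets us reuse a seed at several parameter values, as line searches, second-order methods and variance reduction require [6, 9]. Branching destroys this: $X$ jumps, and $\nabla X$ misses the jumps [16].

**Smoothing.** Khajwal, Ong and Wagner [12] interpret a conditional as a sigmoid-weighted average of its branches. Stochastic gradient descent (SGD) is then correct for a smoothed objective, which approaches $F$ as an accuracy coefficient $\eta$ tends to 0. Their sequel [24] decreases $\eta$ during optimisation, at the cost of growing variance. Both papers exclude recursion, and [12] names it as a direction for future work.

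**Example 1.** Let $\sigma$ be the logistic sigmoid, and let **flip** $P$ take its first branch with probability $P$. Consider $w\,0$, where

$$
\begin{aligned}
w\,x={}&\mathbf{flip}\ 0.1\ \mathbf{then}\ x\cdot x\ \mathbf{else}\\
&\mathbf{flip}\ \sigma(x)\ \mathbf{then}\ w\,(x-\theta_1+\mathbf{sample}_{\mathcal N})\ \mathbf{else}\ w\,(x+\theta_2+\mathbf{sample}_{\mathcal N}).
\end{aligned}
$$

A run makes ten calls on average. Evaluating both branches makes $2^n$ calls at depth $n$ and never finishes.

Importance sampling from a fixed proposal $Q$ does not solve the problem. For $n$ coins with separate biases in $[1/4,3/4]$, average the second moment of the weight over the corners of the parameter box. The result is $\sum_\tau (5/16)^n/Q(\tau)\ge(5/4)^n$.

### Informal Approach

We run the program normally and record how close each choice came to going the other way. We combine these margins into a *confidence* $R$ with two properties:

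- $R$ tends to 0 whenever the execution path is about to change.
- $R$ is *independent* of the path and of the returned value.

If the confidence is high, we return the value. Otherwise we blend it with a fresh run, and repeat if necessary. The first property hides every jump. The second ensures that no bias is introduced.

### Contributions

1. We construct an exact smoothing of higher-order recursive programs at an expected cost of $1+\varepsilon$ runs. It is smooth on the whole parameter space, all its derivatives are unbiased, and its gradient has an explicit polynomial variance bound (Proposition 1, Theorem 1).
2. We apply it to programs whose guards depend on reparameterised Gaussian samples, and show that the condition on the running time is sharp (Theorem 2, Example 2). For polynomial programs, we remove the bias of sigmoid smoothing with a correction of vanishing variance (Corollary 2).
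3. We prove uniform convergence for recursive polynomial programs whose guards may mention parameters directly (Theorem 3).
4. We give matching upper and lower bounds for a fixed number of runs (Theorems 4 and 5).

*Outline.* Section 2 introduces the language and Section 3 the smoothing. Section 4 proves the main theorem. Section 5 treats guards that depend on parameters, and Section 6 a fixed number of runs. Sections 7 and 8 discuss related and future work.

*Notation.* $\Theta\subset\mathbb R^m$ is a bounded open box whose closure lies in the parameter domain. Derivatives are taken in $\theta$, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$. A *half-normal* variable has the law of $|Z|$ for $Z\sim\mathcal N(0,1)$.

We use two standard facts on the Sobolev spaces $W^{r,p}(\Theta)$ [1, 5]. First, $W^{1,p}$ embeds continuously in the Hölder space $C^{0,1-m/p}$ for $p>m$, and $W^{r,2}$ embeds in $C^k$ for $r>k+m/2$. Second, a weak gradient vanishes almost everywhere on each level set.

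## 2 A Programming Language with Recursion

### 2.1 Syntax

We add recursion and coins to the language of [12]:

$$
\begin{aligned}
M::={}&x\mid\theta_i\mid r\mid +\mid\cdot\mid-\mid{}^{-1}\mid\exp\mid\log\mid\mathbf{sample}_{\mathcal D}\mid\lambda x.M\mid M\,M\mid\mathbf{fix}\,g\,x.M\\
&\mid\mathbf{if}\ M<0\ \mathbf{then}\ M\ \mathbf{else}\ M\mid\mathbf{flip}\ M\ \mathbf{then}\ M\ \mathbf{else}\ M.
\end{aligned}
$$

Terms are simply typed over the reals and the positive reals, and inverses and logarithms take positive arguments. The distributions $\mathcal D$ do not depend on $\theta$. The argument of **flip** must lie in $[0,1]$. Further total smooth primitives may be added.

A *program* is a term of real type whose only free symbols are parameters. Evaluation is call-by-value, and only the selected branch is evaluated.

### 2.2 Paths and Runs

Let $\mathbf s$ supply an independent stream of samples for each distribution in the program. Fix $\mathbf s$ and evaluate with $\theta$ kept symbolic, in the style of [19]. Real values are then expressions, which denote smooth functions near $\overline\Theta$.

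A program is *soft* if, whatever the samples and coin outcomes, evaluation never meets an **if** whose guard mentions a parameter. Sections 3 and 4 concern soft programs, and Section 5 reduces other programs to them.

A *path* $\tau$ is a finite sequence of coin outcomes after which evaluation returns. We write $S_\tau$ for its length, $q_{\tau,t}(\theta)$ for the probability of its $t$-th outcome, and $f_\tau(\theta)$ for the returned value. These data depend measurably on $\mathbf s$. By prepending a fair coin whose outcome is ignored, we ensure $S_\tau\ge1$.

A *run* also draws independent seeds $u_1,u_2,\dots$, uniform on $(0,1)$. Its $t$-th coin, with argument $P$, takes the first branch if $u_t<P$. Put $u_{\tau,t}=u_t$ if the $t$-th outcome of $\tau$ is the first branch, and $u_{\tau,t}=1-u_t$ otherwise. The run follows $\tau$ on the *cell*

$$O_\tau=\{\theta\in\Theta: u_{\tau,t}<q_{\tau,t}(\theta)\text{ for all }t\le S_\tau\}.$$

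The cells are open and pairwise disjoint, and $\mathbb P(\theta\in O_\tau\mid\mathbf s)=\prod_tq_{\tau,t}(\theta)$.

On $O_\tau$ we abbreviate $S=S_\tau$, $q_t=q_{\tau,t}$, $f=f_\tau$ and $\ell_t=\nabla\log q_t$. Outside all cells we put $f=0$. The objective is $F(\theta)=\mathbb Ef(\theta)$.

### 2.3 Problem Statement

Some integrability is needed even without branching. For $r\ge1$ let

$$\Lambda_r=S+\max_{|\alpha|\le r}|\partial^\alpha f|+\max_{t\le S}\ \max_{1\le|\alpha|\le r}|\partial^\alpha\log q_t|.$$

This depends only on $\theta$, $\mathbf s$ and the path taken.

**Definition 1.** A soft program is *regular* if it terminates almost surely at every $\theta\in\Theta$, and $\sup_{\theta\in\Theta}\mathbb E\Lambda_r^p<\infty$ for all $r,p$.

Example 1 is regular: $S$ has geometric tails, $x$ is affine in $\theta$ with coefficients bounded by $S$, and the derivatives of $\log\sigma$ are bounded.

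**Problem 1 (Exact Smoothing).**

- *Given:* a regular program with objective $F$.
- *Find:* a random function $X$ on $\Theta$ which is cheap to evaluate, almost surely smooth, and satisfies $\mathbb E\,\partial^\alpha X=\partial^\alpha F$ for all $\alpha$.

## 3 Smoothed Value Semantics

Fix a regular program.

### 3.1 The Confidence of a Run

On the cell $O_\tau$, the *margin* of the $t$-th coin is $e_t=\log(q_t/u_{\tau,t})>0$. Define $G:(0,\infty)\to(0,\infty)$ by $\mathbb P(|Z|>G(e))=\exp(-e)$. Then $G(0+)=0$ and $G'=\kappa\circ G$, where

$$\kappa(x)=\int_0^\infty\exp(-xy-y^2/2)\,dy$$

is the Mills ratio. Hence $0<G'\le\sqrt{\pi/2}$. All higher derivatives of $G$ are bounded too, because those of $\kappa$ are bounded on $[0,\infty)$.

**Definition 2.** Let $N_t=G(e_t)$. The *confidence* of a run is

$$R(\theta)=S\cdot\Big(\sum_{t=1}^SN_t^{-2}\Big)^{-1/2}$$

on the cells, and 0 elsewhere. In particular, $R(\theta)=0$ if the run diverges at $\theta$.

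Since $R\le SN_t$, a single vanishing margin forces the confidence to 0. The formula is chosen to exploit the classical stability of the Lévy distribution [7].

**Lemma 1 (Independence).** *Fix $\theta$. Given $\mathbf s$ and the path, the $N_t$ are independent and half-normal, and $R$ is half-normal.*

*Proof.* Given $\mathbf s$ and $\theta\in O_\tau$, the $u_{\tau,t}$ are independent and uniform on $(0,q_t)$. So the $e_t$ are independent standard exponentials, and the $N_t$ are independent half-normals. A half-normal $N$ satisfies $\mathbb E\exp(-xN^{-2})=\exp(-\sqrt{2x})$ for $x\ge0$. The conditional Laplace transform of $R^{-2}=S^{-2}\sum_tN_t^{-2}$ is therefore

$$\exp\big(-S\sqrt{2x/S^2}\big)=\exp(-\sqrt{2x}).\qquad\square$$

**Lemma 2.** *On each cell, $\|\nabla R\|\le\sqrt{\pi/2}\;S\max_t\|\ell_t\|$. Moreover,*

$$\mathbb E\big[\|\nabla R\|^2\mid\mathbf s,\tau,R\big]\le\frac\pi2\,S\sum_{t\le S}\|\ell_t\|^2.$$

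*Proof.* Let $a_t=N_t^{-2}/\sum_iN_i^{-2}$. Differentiation gives $\nabla R=S\sum_ta_t^{3/2}G'(e_t)\,\ell_t$. As $a_t^{3/2}\le a_t$ and $\sum_ta_t=1$, Jensen's inequality yields

$$\|\nabla R\|^2\le\frac\pi2S^2\sum_ta_t\|\ell_t\|^2.$$

This gives the first claim. Given $\mathbf s$ and $\tau$, the $N_t$ are exchangeable and $R$ is symmetric in them. Thus $\mathbb E[a_t\mid\mathbf s,\tau,R]=1/S$, which gives the second. $\square$

### 3.2 Smoothed Interpretation

Take runs $j=1,2,\dots$ which share $\mathbf s$ and have independent seeds. We index their data by $j$. Fix a smooth non-decreasing $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le4$.

**Definition 3.** For $0<\delta\le1/4$, the *smoothing* of the program is

$$X=\sum_{j\ge1}\lambda_jf_j,\qquad\lambda_j=c_j\prod_{i<j}(1-c_i),\qquad c_j=\psi(R_j/\delta).$$

The sum stops at $J=\min\{j:R_j>\delta\}$. Computing a confidence takes $O(S)$ operations, counting $G$ as one. The gradient is obtained by ordinary reverse-mode differentiation through the $J$ runs.

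For fixed $\theta$, let $\mathcal G$ be the σ-algebra generated by $\mathbf s$ and the paths of all runs. The runs are independent given $\mathbf s$, so Lemma 1 implies:

$$R_1,R_2,\dots\text{ are independent half-normals, jointly independent of }\mathcal G.\tag{1}$$

**Proposition 1 (Exactness and Cost).** *At each $\theta$, almost surely $X$ is a convex combination of $f_1,\dots,f_J$. Furthermore,*

$$\mathbb EX=F,\qquad\operatorname{Var}X\le\operatorname{Var}f,\qquad\mathbb EJ\le\frac1{1-\delta}.$$

*The expected number of evaluation steps is $\mathbb EJ$ times that of one run.*

*Proof.* By (1), $J$ is geometric with success probability $\mathbb P(|Z|>\delta)\ge1-\delta$. The weights sum to 1 because $c_J=1$. The weights and $J$ are independent of $\mathcal G$, which determines the value and the length of every run. This gives the expectation and the cost. For the variance, use $(X-F)^2\le\sum_j\lambda_j(f_j-F)^2$. $\square$

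## 4 Smoothness, Unbiasedness and Correctness of SGD

A recursive program has infinitely many cells. They may accumulate, and a run may diverge at exceptional parameters. The next lemma shows that the confidence detects these points as well.

**Lemma 3.** *Almost surely, $R\in W^{1,p}(\Theta)$ for all finite $p$, and $R$ is Hölder continuous of every exponent below 1.*

*Proof.* Let $R_\tau$ equal $R$ on $O_\tau$ and 0 elsewhere. At a boundary point of $O_\tau$ in $\Theta$, some $q_{\tau,t}$ equals $u_{\tau,t}>0$. The corresponding margin tends to 0, so $R_\tau$ is continuous.

On $O_\tau$ we have $\|\ell_t\|\le\|\nabla q_{\tau,t}\|/u_{\tau,t}$, so $\nabla R_\tau$ is bounded there by Lemma 2. Hence $R_\tau$ is Lipschitz on the convex set $\Theta$, and its weak gradient vanishes almost everywhere outside $O_\tau$.

The cells are disjoint. By Tonelli's theorem, Lemmas 1 and 2 and regularity,

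$$\mathbb E\sum_\tau\|R_\tau\|_{W^{1,p}}^p=\int_\Theta\mathbb E\big[R^p+\|\nabla R\|^p\big]\,d\theta<\infty.$$

By disjointness again, $\sum_\tau R_\tau$ almost surely converges in $W^{1,p}$. For $p>m$ its continuous partial sums therefore converge in $C^{0,1-m/p}$. Their pointwise limit is $R$ at every point of $\Theta$. $\square$

**Theorem 1 (Exact Smoothing).** *The smoothing of a regular program has the following properties.*

1. *Almost surely, $X$ is infinitely differentiable on all of $\Theta$.*
2. *$F$ is infinitely differentiable. For all $\alpha$ and $p$, we have $\sup_\theta\mathbb E|\partial^\alpha X|^p<\infty$, and $\mathbb E\,\partial^\alpha X(\theta)=\partial^\alpha F(\theta)$ at every $\theta$.*
3. *At every $\theta$,*

$$\|\nabla X\|_2\le\|\nabla f\|_2+7\sqrt{B/\delta},\qquad B=\mathbb E\Big[(f_1-f_2)^2\,S_1\sum_{t\le S_1}\|\ell_{1,t}\|^2\Big].$$

The first term in part 3 is the usual reparameterisation gradient. The second involves only the difference between two runs which share their samples. The depth to which branches are nested does not appear.

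*Proof.* **Part 1.** By Lemma 3 we may assume that all $R_j$ are continuous. Then $c_j$ and $c_jf_j$ are smooth on $\Theta$. Indeed, a point with $R_j>0$ lies in an open cell, and both functions vanish near a point with $R_j=0$.

It remains to show that the open sets $\{R_j>\delta\}$ cover $\Theta$, for then $X$ is locally a finite sum.

Condition on $\mathbf s$. For almost every $\mathbf s$, the variable $R(\theta)$ is half-normal at every rational $\theta$, and $R$ is almost surely continuous. Hence $R(\theta)$ is half-normal at every $\theta$. By continuity, every $\theta$ then lies in a rational ball $U$ with

$$\mathbb P(R>\delta\text{ on }U\mid\mathbf s)>0.$$

There are countably many such balls, and the runs are conditionally independent. Almost surely, each ball is contained in some $\{R_j>\delta\}$.

**Part 2.** Fix $\theta$ and $r$, and consider one run. If $R<\delta/2$, then $c$ vanishes near $\theta$. Otherwise $N_t\ge\delta/(2S)$ for all $t$. Write

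$$c=\Psi\Big(S^{-2}\sum_tN_t^{-2}\Big),\qquad\Psi(y)=\psi(y^{-1/2}/\delta).$$

The function $\Psi$ is locally constant outside $[\delta^{-2},4\delta^{-2}]$, so its derivatives are bounded. So are those of $G$, and $\partial^\alpha e_t=\partial^\alpha\log q_t$ for $\alpha\neq0$. By the chain rule, the derivatives of $c$ up to order $r$ are bounded by a polynomial in $\Lambda_r$, which depends only on $m$, $r$, $\delta$ and $\psi$.

Near $\theta$, only the first $J(\theta)$ runs contribute. As $0\le c_j\le1$, the Leibniz rule gives constants $C,k$ such that

$$|\partial^\alpha X|\le C\,J^{r+1}\max_{j\le J}\Lambda_{r,j}^k\qquad(|\alpha|\le r).$$

By (1), $J$ is independent of all $\Lambda_{r,j}$. So $\mathbb E|\partial^\alpha X|^p\le C^p\,\mathbb EJ^{(r+1)p+1}\,\mathbb E\Lambda_r^{kp}$, which is bounded on $\Theta$.

Let $Y=\partial^\alpha X$. The gradient $\nabla Y$ is almost surely continuous and is bounded in $L^2$. Thus $\mathbb E\nabla Y$ is continuous, by Vitali's convergence theorem. Integrating $\nabla Y$ along segments and applying Fubini's theorem shows that $\nabla\mathbb EY=\mathbb E\nabla Y$. The claim follows from Proposition 1 by induction on $|\alpha|$.

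**Part 3.** Let $X^{(j)}$ be the smoothing built from runs $j,j+1,\dots$. Then $X^{(j)}=c_jf_j+(1-c_j)X^{(j+1)}$, and so

$$\nabla X=\sum_j\lambda_j\nabla f_j+\sum_jD_j,\qquad D_j=\prod_{i<j}(1-c_i)\cdot\big(f_j-X^{(j+1)}\big)\cdot\nabla c_j.\tag{2}$$

The first sum has $L^2$ norm at most $\|\nabla f\|_2$, by Jensen's inequality and (1).

Given $\mathcal G$, the three factors of $D_j$ are independent. We bound their conditional second moments.

- That of the first is at most $\delta^{j-1}$.
- That of the second is at most $\sum_{l>j}w_l(f_j-f_l)^2$, for deterministic weights $w_l\ge0$ summing to 1.
- By Lemma 2, that of the third is at most

$$\frac{16}{\delta^2}\cdot\mathbb P(\delta/2<|Z|<\delta)\cdot\frac\pi2S_j\sum_t\|\ell_{j,t}\|^2\le\frac{11}\delta S_j\sum_t\|\ell_{j,t}\|^2.$$

The runs are exchangeable, so $\mathbb E\|D_j\|^2\le11\,\delta^{j-2}B$. We conclude by Minkowski's inequality, since $\sqrt{11}\sum_j\delta^{(j-1)/2}\le2\sqrt{11}<7$. $\square$

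The convergence analysis of SGD in [12, Section 4.1] requires a well-defined objective, an unbiased estimator, a Lipschitz gradient and a bounded second moment. We obtain all four for the *original* objective.

**Corollary 1.** *For a regular program, $F$ and $\nabla X$ satisfy these four conditions. In addition, there are constants $C,C_k$ such that*

$$\mathbb E\|\nabla X(\theta)-\nabla X(\theta')\|^2\le C\|\theta-\theta'\|^2,\qquad\mathbb E\|\bar X_n-F\|^2_{C^k(\Theta)}\le C_k/n,$$

*where $\bar X_n$ is the average of $n$ independent copies of $X$.*

*Proof.* The four conditions and the first bound follow from Theorem 1(2) and the convexity of $\Theta$. Integrating the variances of the derivatives over $\Theta$ gives $\mathbb E\|\bar X_n-F\|^2_{W^{r,2}}=O(1/n)$. Now take $r>k+m/2$. $\square$

We may therefore fix the seeds once and hand $\bar X_n$ to a deterministic optimiser. The true gradient is of order $n^{-1/2}$ at all its stationary points simultaneously.

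*Discussion.* Differentiating $\mathbb E[c\,\mathbf 1_{O_\tau}\mid\mathbf s]=\mathbb E[c]\prod_tq_{\tau,t}$ gives $\mathbb E[\nabla c\mid\mathbf s,\tau]=\mathbb E[c]\sum_t\ell_t$. So by (2), $\mathbb E[\nabla X\mid\mathcal G]$ is a pathwise term plus a score term with the other runs as baseline, as in [14]. For a single gradient at a single parameter, that conditional expectation has no larger variance than $\nabla X$. What $X$ adds is one smooth function which is exact at all parameters.

## 5 Guards Depending on Parameters

### 5.1 Exactness for Safe Guards

Consider a program without coins which draws *latents* through finitely many terms $\mu_i+\nu_i\cdot\mathbf{sample}_{\mathcal N}$. Here $\mu_i$ and $\nu_i>0$ are expressions in $\theta$ alone. Each term may be executed any number of times.

The program is *guard-safe* if no guard mentions a parameter once the latents are treated as numbers. This follows the idea of guard safety in [12], but guards are allowed to vanish on sets of positive measure. The returned expression may mention $\theta$, as an evidence lower bound does.

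Recursion lets us make such a program soft. Choose $b>\max_i\sup_\Theta\nu_i$, and then $C_0$ so large that

$$A_i(\theta,z)=\frac{\mathcal N(z\mid\mu_i,\nu_i^2)}{C_0\,\mathcal N(z\mid0,b^2)}\le\frac12$$

for all $i,\theta,z$. Let $M^\flat$ result from $M$ by drawing each latent with a rejection sampler, whose proposals come from a stream of their own:

$$\big(\mathbf{fix}\,g\,x.\ \mathbf{let}\ z=\mathbf{sample}_{\mathcal N(0,b^2)}\ \mathbf{in}\ \mathbf{flip}\ A_i(\theta,z)\ \mathbf{then}\ z\ \mathbf{else}\ g\,x\big)\,0.$$

This costs $C_0$ proposals per latent on average. The constant does not grow with the number of latents drawn.

**Theorem 2.** *Let $M$ be guard-safe and terminate almost surely at every $\theta$. Suppose that the following have all moments bounded on $\Theta$: the number $L$ of latents drawn, the returned value, and each of its derivatives at fixed latents. Then $M^\flat$ is regular and has the same objective as $M$. In particular, Theorem 1 gives an exact smoothing of $M$.*

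The proof is in Appendix A. Nothing is assumed about the derivatives of the guards. The assumption on $L$ cannot be weakened:

**Example 2.** Draw a positive integer $L$ from any fixed distribution. Then draw $z_1,\dots,z_L\sim\mathcal N(\theta,1)$ and return $\exp(-(\sum_iz_i)^2/(2L))$. The objective is

$$F(\theta)=2^{-1/2}\,\mathbb E\exp(-L\theta^2/4).$$

Up to a constant, this is the characteristic function of $\sqrt{L/2}\,Z$. It is infinitely differentiable at 0 exactly when all moments of $L$ are finite.

The program $M^\flat$ no longer differentiates through the latents, and so forgoes the low variance of reparameterisation. We can recover it by using sigmoid smoothing as a control variate, an idea due to Tucker et al. [23].

**Corollary 2.** *Let $f(\mathbf z)$ be built from $+,\cdot,-$, constants and conditionals, where $\mathbf z=\phi_\theta(\mathbf s)$ is a vector of $n$ latents. Let $h_\eta$ be its sigmoid smoothing from [12], and suppose $h_\eta\to f$ almost everywhere. Let $Y_\eta$ be the exact smoothing of the program returning $f(\mathbf z)-h_\eta(\mathbf z)$. Then*

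$$h_\eta(\phi_\theta(\mathbf s))+Y_\eta(\theta)$$

*is almost surely smooth and is unbiased for $F$ with all derivatives, for every $\eta>0$. Moreover, $\sup_\theta\|\nabla Y_\eta\|_2\to0$ as $\eta\to0$.*

### 5.2 Uniform Convergence for Arbitrary Guards

If guards mention parameters directly, $F$ need not be differentiable. For instance, $\mathbb P(Z^2<\theta)$ has infinite slope at 0. No smoothing can then satisfy Theorem 1(2), and we must approximate.

Let $\zeta(x)=\sigma(x/(1-x^2))$ on $(-1,1)$, extended by 0 to the left and 1 to the right. Obtain $M_{n,\eta}$ from $M$ by two changes:

- Execute **if** $g<0$ as **flip** $\zeta(-g/\eta)$ whenever $g$ mentions a parameter.
- Return 0 if evaluation exceeds $n$ steps, counted as in $M$.

**Theorem 3.** *Let $M$ be a possibly recursive program without coins. Suppose that its only primitives are $+,\cdot,-$ and that its distributions have all moments. Then every $M_{n,\eta}$ is regular.*

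*Suppose further that, at each $\theta\in\overline\Theta$, almost surely $M$ terminates and no guard mentioning a parameter evaluates to 0. If the returned value has bounded second moment on $\overline\Theta$, then the objectives $F_{n,\eta}$ satisfy*

$$\lim_{n\to\infty}\ \limsup_{\eta\to0}\ \sup_{\theta\in\overline\Theta}|F_{n,\eta}(\theta)-F(\theta)|=0.$$

The proof is in Appendix A.

## 6 Smoothing with a Fixed Number of Runs

The number $J$ of runs is unbounded. We now ask what can be achieved with $K$ runs.

For $\mathbf R=(R_1,\dots,R_K)\ne0$, put $w_j=\prod_{l\ne j}\psi(R_j/R_l)$ if $R_j>0$, reading $\psi(\infty)=1$. Put $w_j=0$ if $R_j=0$. A run of maximal confidence has $w_j=1$, so we may define

$$X_K=\frac{\sum_jw_jf_j}{\sum_jw_j}.$$

**Theorem 4.** *Let the program be regular and $K\ge2$.*

1. *For $1\le p<K$, almost surely $X_K\in W^{1,p}(\Theta)$, and $\sup_\theta\mathbb E\|\nabla X_K\|^p<\infty$.*
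2. *$\mathbb EX_K=F$ and $\mathbb E\nabla X_K=\nabla F$ at every $\theta$.*
3. *If $K>m$, then almost surely $X_K$ is infinitely differentiable on all of $\Theta$.*

Both thresholds are optimal. For $K\ge1$ and $\Theta=(-3,3)^K$, consider the program

$$M_{\mathbf y}\equiv\mathbf{flip}\ \zeta(-\theta_1)\ \mathbf{then}\ y_1\ \mathbf{else}\ \cdots\ \mathbf{flip}\ \zeta(-\theta_K)\ \mathbf{then}\ y_K\ \mathbf{else}\ y_0.$$

It is regular by Theorem 3. Let $p_i(\theta)$ be the probability of reaching the leaf $y_i$.

**Theorem 5.** *Let $\lambda_0,\dots,\lambda_K:\Theta\to\mathbb R$ satisfy the following at almost every $\theta$: they sum to 1, at most $K$ of them are non-zero, and $\lambda_i=0$ if $p_i=0$. Then they are not all in $W^{1,K}(\Theta)$, and they are not all continuous.*

Both theorems are proved in Appendix B.

Now take any scheme which combines the values of $K$ runs, with weights that sum to 1 and do not depend on the constants $y_i$. The weights may be random or negative. Its output on $M_{\mathbf y}$ is $\sum_i\lambda_iy_i$, where almost surely $\lambda$ is as in Theorem 5. So for some unit vector $\mathbf y$, the output lies outside $W^{1,K}$ with positive probability. The same holds for continuity. For such schemes, the least number of runs is therefore:

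| Requirement, for all regular programs | Runs |
|---|---|
| Weakly differentiable, with unbiased gradient | 2 |
| Additionally, gradient of bounded variance | 3 |
| Continuous, or smooth, in $m$ parameters | $m+1$ |

The normalisation matters. By the proof of Theorem 1, the single run $c_1f_1/\mathbb Ec_1$ is already smooth and unbiased. However, its gradient scales with the returned value, and is noisy even when that value is constant.

## 7 Related Work

The closest works are [12] and [24]. Their smoothing is deterministic given the samples, and performs well empirically. It is biased in general for $\eta>0$ and does not cover recursion. Smooth interpretation [4, 15] and DeGAS [21] approximate the distribution of a program. Continuous relaxations of discrete variables [11, 18] likewise change the objective.

Unbiased gradient estimators for programs with branching include the boundary correction of [16] for affine guards, ADEV [17], stochastic derivatives [3] and GradInf [2]. Naesseth et al. [20] differentiate through rejection samplers with a score correction. These methods estimate a derivative at a given parameter. They do not provide a smooth unbiased function on the parameter space.

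Frazier, Oka and Zhu [8] also use the position of a uniform seed within the interval of its outcome. They freeze that position at a reference parameter and compensate with a Jacobian, which is a form of importance sampling. We know of no earlier construction that gives the guarantees of Proposition 1 and Theorem 1 together.

The obstruction in Theorem 5 is classical in topology. It combines the degree argument behind the Knaster–Kuratowski–Mazurkiewicz lemma [13] with the fact that a vortex has infinite energy at the critical exponent, familiar from harmonic maps [22]. For the Brouwer degree, see [10].

## 8 Conclusion and Future Directions

Weighting ordinary runs by a confidence that is independent of their outcome smooths a program without changing its expectation. This extends smoothing to higher-order recursion and removes the accuracy coefficient for guard-safe programs. Under a fixed budget of runs, the attainable regularity is determined exactly. Our results are theoretical, and we have not evaluated the construction empirically.

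*Future Directions.* The bound in Theorem 1(3) has a factor $S$ beyond the sum of squared scores, because the smallest of $S$ margins is of order $1/S$. We do not know whether an efficient smoothing can avoid it. It would also be useful to have a type system that certifies regularity for recursive programs.

## References

1. Adams, R.A., Fournier, J.J.F.: Sobolev Spaces, 2nd edn. Academic Press (2003)
2. Arya, G., Huot, M., Schauer, M., Lew, A.K., Saad, F.A.: GradInf: Gradient estimation as probabilistic inference. arXiv:2607.07840 (2026)
3. Arya, G., Schauer, M., Schäfer, F., Rackauckas, C.: Automatic differentiation of programs with discrete randomness. NeurIPS (2022)
4. Chaudhuri, S., Solar-Lezama, A.: Smooth interpretation. PLDI (2010)
5. Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)
6. Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS (2018)
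7. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II. Wiley (1971)
8. Frazier, D.T., Oka, T., Zhu, D.: Indirect inference with a non-smooth criterion function. J. Econometrics 212 (2019)
9. Giordano, R., Ingram, M., Broderick, T.: Black box variational inference with a deterministic objective. JMLR 25 (2024)
10. Fonseca, I., Gangbo, W.: Degree Theory in Analysis and Applications. Oxford University Press (1995)
11. Jang, E., Gu, S., Poole, B.: Categorical reparameterization with Gumbel-softmax. ICLR (2017)
12. Khajwal, B., Ong, C.-H.L., Wagner, D.: Fast and correct gradient-based optimisation for probabilistic programming via smoothing. ESOP (2023). arXiv:2301.03415
13. Knaster, B., Kuratowski, C., Mazurkiewicz, S.: Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. Fund. Math. 14 (1929)
14. Kool, W., van Hoof, H., Welling, M.: Buy 4 REINFORCE samples, get a baseline for free! ICLR Workshop (2019)
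15. Kreikemeyer, J.N., Andelfinger, P.: Smoothing methods for automatic differentiation across conditional branches. IEEE Access 11 (2023)
16. Lee, W., Yu, H., Yang, H.: Reparameterization gradient for non-differentiable models. NeurIPS (2018)
17. Lew, A.K., Huot, M., Staton, S., Mansinghka, V.K.: ADEV: Sound automatic differentiation of expected values of probabilistic programs. POPL (2023)
18. Maddison, C.J., Mnih, A., Teh, Y.W.: The concrete distribution. ICLR (2017)
19. Mak, C., Ong, C.-H.L., Paquet, H., Wagner, D.: Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. ESOP (2021)
20. Naesseth, C.A., Ruiz, F.J.R., Linderman, S.W., Blei, D.M.: Reparameterization gradients through acceptance-rejection sampling algorithms. AISTATS (2017)
21. Randone, F., Doz, R., Tribastone, M., Bortolussi, L.: DeGAS: Gradient-based optimization of probabilistic programs without sampling. arXiv:2601.15167 (2026)
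22. Schoen, R., Uhlenbeck, K.: Boundary regularity and the Dirichlet problem for harmonic maps. J. Differential Geom. 18 (1983)
23. Tucker, G., Mnih, A., Maddison, C.J., Lawson, D., Sohl-Dickstein, J.: REBAR: Low-variance, unbiased gradient estimates for discrete latent variable models. NeurIPS (2017)
24. Wagner, D., Khajwal, B., Ong, C.-H.L.: Diagonalisation SGD: Fast & convergent SGD for non-differentiable models via reparameterisation and smoothing. AISTATS (2024). arXiv:2402.11752

## A Supplementary Materials for Section 5

*Proof of Theorem 2.* Accepted proposals do not mention parameters, so $M^\flat$ is soft. Each rejection loop returns a value of law $\mathcal N(\mu_i,\nu_i^2)$. Its number of proposals is geometric with mean $C_0$ and independent of that value. Hence $M^\flat$ terminates almost surely, and its returned expression has the same law as that of $M$ with the latents treated as numbers.

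Given $L$, the number $S-1$ of proposals is a sum of $L$ independent geometric variables. So $S$ has all moments bounded on $\Theta$.

Each derivative of $\log A_i$ is a polynomial in $z$ with coefficients bounded on $\Theta$. The map $y\mapsto\log(1-e^y)$ has bounded derivatives for $y\le-\log2$. Thus the derivatives of $\log(1-A_i)$ are polynomially bounded in $z$ as well.

Finally, let $z_1,z_2,\dots$ be the stream of proposals. Then $\max_{t\le S}|z_t|\le S\cdot\sup_t|z_t|/t$. The supremum has all moments, since $\sum_t\mathbb E|z_t|^p/t^p<\infty$ for $p>1$. Regularity follows by Hölder's inequality. $\square$

*Proof of Corollary 2.* By induction on the expression, $f$ and $h_\eta$ are bounded by a polynomial independent of $\eta$. For each $\eta$, all derivatives of $h_\eta$ are polynomially bounded. So $h_\eta(\phi_\theta(\mathbf s))$ can be differentiated under the expectation, and Theorem 2 applies to $d=f-h_\eta$. This proves the first claim.

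The value $d(\mathbf z)$ does not mention $\theta$, so the first term in Theorem 1(3) vanishes. By Cauchy–Schwarz, $B\le C\|d\|_4^2$, with $C$ independent of $\eta$ and $\theta$. The density of $\mathbf z$ is at most $C_0^n$ times that of $\mathcal N(0,b^2I)$. Dominated convergence therefore gives $\sup_\theta\|d\|_4\to0$. $\square$

*Proof of Theorem 3.* We first show that $\zeta\cdot|(\log\zeta)^{(k)}|^p$ is bounded on $\{\zeta>0\}$, for all $k,p\ge1$. It vanishes for $x\ge1$. For $|x|<1$ put $y=x/(1-x^2)$. Each derivative of $\log\sigma$ at $y$ is $O(\sigma(-y))$. By the chain rule, the quantity is at most

$$C\,\sigma(y)\sigma(-y)(1-x^2)^{-C}\le C\,e^{-|y|}(1-x^2)^{-C},$$

which is bounded. The same holds for $1-\zeta(x)=\zeta(-x)$.

Now $M_{n,\eta}$ has finitely many control paths. Their guards and values are polynomials in $\theta$ and finitely many samples. Given $\mathbf s$, a branch of probability $q$ is reached and taken with probability at most $q$. By the previous paragraph, $q\,|\partial^\alpha\log q|^p$ is bounded on $\Theta$ by a polynomial in those samples. Hence $M_{n,\eta}$ is regular.

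For convergence, let $\theta_k\to\theta$ in $\overline\Theta$. Almost surely the run of $M$ at $\theta$ is finite, and its guards that mention parameters are non-zero. For large $k$, the run at $\theta_k$ therefore takes the same branches, with those guards bounded away from 0.

Let $T$ be the running time of $M$ and $f$ its value. It follows that $\mathbb P(T(\theta_k)>n_k)\to0$ whenever $n_k\to\infty$. By compactness, $\sup_\theta\mathbb P(T>n)\to0$. By Cauchy–Schwarz, $F_n=\mathbb E[f\,\mathbf 1_{T\le n}]$ converges uniformly to $F$.

Next fix $n$ and let $\eta_k\to0$. Almost surely, for large $k$, each coin that replaces a conditional in the run of $M_{n,\eta_k}$ at $\theta_k$ is deterministic and copies the choice of $M$. The output is then $f\,\mathbf 1_{T\le n}$. Both outputs are bounded by one polynomial in finitely many samples. Dominated convergence gives $F_{n,\eta_k}(\theta_k)-F_n(\theta_k)\to0$. By compactness, $F_{n,\eta}\to F_n$ uniformly. $\square$

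## B Supplementary Materials for Section 6

*Proof of Theorem 4.* Consider the normalised weights as functions on $[0,\infty)^K\setminus\{0\}$. Near a point with $R_l=0$, the $l$-th weight vanishes and no weight depends on $R_l$. So locally the weights are smooth functions of the non-zero coordinates alone. By Lemma 3, $X_K$ is almost surely smooth on the open set $\{\mathbf R\ne0\}$.

The weights are homogeneous of degree 0, so their derivatives are at most $C/\|\mathbf R\|$. With Lemma 2, this gives

$$|X_K|+\|\nabla X_K\|\le H:=C\sum_{j\le K}\Lambda_{1,j}^3\,\big(1+\|\mathbf R\|^{-1}\big)$$

wherever all runs are in cells. By (1), $\|\mathbf R\|$ is distributed as the norm of a standard Gaussian in $\mathbb R^K$, and is independent of the $\Lambda_{1,j}$. Therefore $\sup_\theta\mathbb EH^p<\infty$ for $p<K$. In particular, almost surely $H\in L^p(\Theta)$.

For part 1, let $Y_\epsilon=\psi(\|\mathbf R\|/\epsilon)X_K$. It vanishes near $\{\mathbf R=0\}$, and is locally in $W^{1,p}$ by Lemma 3. The derivative of the cut-off is supported where $\|\mathbf R\|\le\epsilon$. So $|Y_\epsilon|+\|\nabla Y_\epsilon\|\le C'H$ almost everywhere, with $C'$ independent of $\epsilon$. As $\mathbf R\ne0$ almost everywhere, dominated convergence shows that $Y_\epsilon\to X_K$ and $\nabla Y_\epsilon\to\nabla X_K$ in $L^p$. Thus $X_K\in W^{1,p}$, and its weak gradient is the pointwise one.

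For part 2, $\mathbb EX_K=F$ follows from (1). By part 1 and Fubini's theorem, $\mathbb E\nabla X_K$ is the weak gradient of $F$. It is continuous by Vitali's theorem, because $X_K$ is almost surely smooth near any fixed $\theta$ and $\nabla X_K$ is bounded in $L^{3/2}$. So it equals $\nabla F$ everywhere.

For part 3, choose $m<p<K$ and $\beta<1$ with $\beta p\ge m$. Almost surely $\int_\Theta\|\mathbf R\|^{-p}<\infty$ and $\mathbf R$ is $\beta$-Hölder. A zero at $\theta_0$ would give $\|\mathbf R(\theta)\|^{-p}\ge c\,\|\theta-\theta_0\|^{-\beta p}$, which is not integrable. Hence $\mathbf R$ has no zero in $\Theta$. $\square$

*Proof of Theorem 5.* Identify a weight vector with its last $K$ coordinates. Let $\Delta\subset\mathbb R^K$ be the open standard simplex. Let $\mathcal H$ be the union of the $K+1$ hyperplanes $\{x_i=0\}$ and $\{\sum_ix_i=1\}$, which is disjoint from $\Delta$. Some weight always vanishes, so $\lambda\in\mathcal H$ almost everywhere.

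For each $i\ge1$, almost everywhere

$$\lambda_i=0\text{ on }\{\theta_i>1\},\qquad\lambda_0=0\text{ on }\{\theta_i<-1\}.\tag{3}$$

Suppose that $\lambda$ is continuous or in $W^{1,K}$. Let $Q=(-2,2)^K$, and let $\lambda^\epsilon$ be a mollification of $\lambda$ at radius $\epsilon<1/2$. On the faces of $Q$, both $\lambda^\epsilon$ and the probability vector $p$ satisfy (3). So the straight-line homotopy between them maps $\partial Q$ into $\mathcal H$, and they have the same Brouwer degree over each point of $\Delta$.

The map $p$ is the stick-breaking diffeomorphism from $(-1,1)^K$ onto $\Delta$, and it sends the rest of $\overline Q$ into $\mathcal H$. The degree is therefore $\pm1$, and

$$\Delta\subseteq\lambda^\epsilon(Q)\quad\text{for every }\epsilon<1/2.\tag{4}$$

If $\lambda$ is continuous, then $\lambda^\epsilon$ converges uniformly on $Q$ to a map into $\mathcal H$. This contradicts (4).

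If $\lambda\in W^{1,K}$, then $\det D\lambda^\epsilon\to\det D\lambda$ in $L^1(Q)$. On the preimage of each hyperplane of $\mathcal H$, a non-trivial linear combination of the coordinates is constant, so its gradient vanishes almost everywhere. Hence $\det D\lambda=0$ almost everywhere. But (4) and the area formula give $\int_Q|\det D\lambda^\epsilon|\ge1/K!$, a contradiction. $\square$
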